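# Sharp Limits on the Prediction Step in Full-Batch Extragradient-Inspired Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-Aware Minimization (SAM) lowers the top Hessian eigenvalue along a manifold of minimizers. Extragradient-Inspired SAM (EISAM) adds a prediction step before each perturbation and is reported to find flatter minima. We determine how far this can hold for full-batch plain gradient updates, with curvature at most $L$, learning rate below $2/L$, and any number $k$ of prediction steps. The perturbation direction may be *stale* (computed before the prediction, as EISAM is implemented) or *fresh* (computed after it). Under explicit stability and sign conditions, a score selects one Hessian eigenvalue, which need not be the largest. From a generic start within $O(\rho)$ of a nondegenerate manifold of minimizers, the iterates follow the gradient flow of that eigenvalue as the radius $\rho$ tends to zero, while its score remains untied. In this limit, stale EISAM with prediction steps at most $1/L$ is never flatter than SAM with the same learning rate and radius. The fresh variant can guarantee selection of the top eigenvalue only if its prediction steps sum to less than $2.2177\ldots/L$, and this constant is optimal. For the stale variant the best possible sum is $\Theta(k^2/L)$. Every stable schedule without this guarantee increases sharpness on some smooth loss on which SAM makes it arbitrarily small.

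## 1 Introduction

When a loss has many minimizers, the optimizer decides which one is returned. For full-batch SAM [2], the mechanism behind this choice is known. The iterates bounce across the valley of minimizers along the top Hessian eigenvector, and the bouncing produces a slow drift that lowers the top eigenvalue [3], [4].

Fu et al. [1] proposed EISAM, which takes an ordinary gradient step of size $s$ before each sharpness-aware step. They attribute its gains to flatter minima and support this with measurements of the top eigenvalue. Their theorems concern excess risk and contain no bound on the curvature reached. They describe two versions. The one they regard as exact computes the perturbation direction at the predicted point, and we call it *fresh*. The one they implement reuses the gradient from before the prediction, and we call it *stale*.

This paper asks how much flatness a prediction step can add, and how long the prediction can be made. The answers depend on the version. A prediction step damps the Hessian mode of curvature $\lambda$ by $1-s\lambda$, so it can hide the sharpest modes from a fresh perturbation. A stale perturbation reads those modes before they are damped.

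All results use full-batch gradients, plain gradient updates, and a learning rate $\eta<2/L$. The contributions are the following.

- **Selection rule.** For admissible spectra without a tie, an explicit score identifies the eigenvalue along which EISAM oscillates on a quadratic (Theorem 1). From a generic start near a manifold of minimizers, EISAM follows the gradient flow of that eigenvalue as $\rho\to0$ (Theorem 2).
- **Limits on the prediction.** The total prediction length compatible with always selecting the top eigenvalue has supremum $2.2177\ldots/L$ for the fresh variant. It is $\Theta(k^2/L)$ for the stale variant (Theorem 3). On quadratics, only the stale variant can be accelerated while keeping this property (Corollary 1).
- **A lower bound on sharpness.** In the limit of Theorem 2, and while the top eigenvalue is simple, stale EISAM with $s\le1/L$ traces the curve of SAM more slowly (Theorem 4). This covers the step sizes analyzed in [1].
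- **An unbounded separation.** If a stable schedule can miss the top eigenvalue, there is a loss on $\mathbb R^3$ on which it increases sharpness while SAM reduces sharpness almost to zero (Theorem 5).

In this regime, therefore, a stable prediction phase either preserves the curve that SAM follows or is arbitrarily worse than SAM on some loss.

## 2 Related Work

**Dynamics of Sharpness-Aware Minimization.** The closest results are those of Bartlett, Long and Bousquet [3] and Wen, Ma and Li [4]. They prove that SAM on a quadratic approaches a two-cycle along the top eigenvector, for $\eta\lambda_1<1/2$ and $\eta\lambda_1<1$ respectively. The first paper also computes the one-step drift from that cycle. The second derives the gradient flow of $\lambda_1$ for small learning rate and radius. It also treats the approach to the manifold from a distant point, which we do not.

Our Lemma 1 adapts the sign-alternated potential of [3]. Our theorems allow fixed step sizes throughout the admissible range and an arbitrary prediction phase. To our knowledge, the resulting selection of interior eigenvalues and its thresholds are new.

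**Flows on Manifolds of Minimizers.** We separate fast normal motion from slow tangential motion by projecting onto the minimizers. This idea comes from work on SGD [5] and on normalized gradient descent [6], and it is also used in [4].

**Limitations of SAM.** A constant radius leaves an error floor [7], [8], and SAM can converge to a sharp minimum of a smooth convex loss [9]. Linear stability gives bounds on the sharpness of minima at which mini-batch SAM can remain [10]. These results concern SAM itself and do not involve a prediction phase.

**Step Size Schedules.** Applying SAM only periodically is a standard way to save gradients, and Liu et al. [11] observed that it loses accuracy. Periodic SAM is a special case of our fresh variant. Accelerating gradient descent through the roots of a polynomial is classical [12]. We use the Fejér kernel for this purpose, and Markov's inequality [13] for the matching limit.

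## 3 Methodology

### 3.1 Sharpness-Aware Minimization

Let $F:\mathbb R^d\to\mathbb R$ be the empirical risk. With learning rate $\eta$ and radius $\rho$, SAM iterates
$$w_{t+1}=w_t-\eta\nabla F\Big(w_t+\rho\frac{\nabla F(w_t)}{\|\nabla F(w_t)\|}\Big).$$
Norms are Euclidean, and $0/\|0\|$ is read as $0$.

### 3.2 EISAM with a Prediction Phase

A *schedule* consists of a learning rate $\eta$, prediction step sizes $s_1,\dots,s_k>0$, and a choice of variant. Its *prediction length* is $S=\sum_js_j$.

**Algorithm 1** (one iteration from $w_t$).

1. Set $y^0=w_t$ and $y^j=y^{j-1}-s_j\nabla F(y^{j-1})$ for $j=1,\dots,k$.
2. Set $g=\nabla F(y^0)$ (stale) or $g=\nabla F(y^k)$ (fresh).
3. Set $w'=y^k+\rho g/\|g\|$.
4. Return $w_{t+1}=y^k-\eta\nabla F(w')$.

The case $k=0$ is SAM. The case $k=1$ gives the two versions of EISAM in [1, Section 3.3]. The fresh variant with every $s_j=\eta$ is periodic SAM, which perturbs one update in every $k+1$.

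### 3.3 Hessian Spectra

The action of a schedule on a mode of curvature $\lambda$ is described by
$$q_j(\lambda)=\prod_{i\le j}(1-s_i\lambda),\qquad q=q_k,\qquad p(\lambda)=(1-\eta\lambda)q(\lambda),$$
where $q_0=1$. Put $m(\lambda)=\lambda$ for the stale variant and $m(\lambda)=\lambda q(\lambda)$ for the fresh one. On $F(w)=\frac12w^\top Hw$, the rescaled iterate $z_t=w_t/\rho$ obeys $z_{t+1}=T_H(z_t)$, where
$$T_H(z)=p(H)z-\eta H\frac{m(H)z}{\|m(H)z\|}.\tag{1}$$

Define the *amplitude* $a$, the *score* $A$ and the *speed* $\Gamma$, all functions of $\lambda$, by
$$a=\frac{\eta\lambda}{1+p},\qquad A=ma,\qquad \Gamma=\frac12\Big[a^2\sum_{j=1}^ks_jq_{j-1}^2+\eta(1+qa)^2\Big].\tag{2}$$
For SAM the score is $\eta\lambda^2/(2-\eta\lambda)$ and the speed is $\Gamma_0(\lambda)=2\eta/(2-\eta\lambda)^2$.

## 4 Sharpness Analysis of the EISAM Optimizer

We first identify the eigenvalue that a schedule acts on, and then compare the schedule with SAM. All proofs are in Appendix A.

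### 4.1 Notations and Preliminaries

Fix $L>0$ and assume throughout that $0<\eta<2/L$. Write $H(w)=\nabla^2F(w)$. The *sharpness* $\lambda_1(w)$ is the largest eigenvalue of $H(w)$.

**Definition 1 (Admissibility).** A number $\lambda>0$ is *admissible* if $|p(\lambda)|<1$ and $m(\lambda)>0$. A schedule is *stable* if $|p|<1$ on $(0,L]$.

The condition on $p$ is linear stability of the unperturbed iteration. The condition on $m$ is automatic for the stale variant. If every $s_j<1/L$, all of $(0,L]$ is admissible for both variants.

**Definition 2 (Selected Eigenvalue).** A nonzero positive semidefinite matrix is *regular* if its nonzero eigenvalues are admissible and exactly one of them, counted with multiplicity, has the largest score. This is the *selected eigenvalue* $\lambda_*$. Its unit eigenvector is $v_*$, and $\mathcal C=\{\pm a(\lambda_*)v_*\}$.

**Definition 3 (Top-Selecting Schedule).** A schedule is *top-selecting* if all of $(0,L]$ is admissible and $A$ is strictly increasing there.

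**Definition 4 (Manifold of Minimizers).** Let $F$ be $C^\infty$. A smooth embedded submanifold $\mathcal M\subset\mathbb R^d$ is a *manifold of minimizers* if, at each $x\in\mathcal M$, we have $\nabla F(x)=0$, $H(x)\succeq0$ and $\ker H(x)=T_x\mathcal M$. A point $x\in\mathcal M$ is *regular* if $H(x)$ is regular.

The regular points form an open subset of $\mathcal M$, on which $\lambda_*(x)$ and $\mathcal C(x)$ vary smoothly. Let $\Pi_x$ be the orthogonal projection onto $T_x\mathcal M$, and let $\nabla_{\mathcal M}$ be the gradient along $\mathcal M$.

The nearest-point projection $\pi$ is smooth near $\mathcal M$. It satisfies $D\pi(x)=\Pi_x$, and $\pi(x+n)=x$ for small normal vectors $n$. We write a point near $\mathcal M$ as $w=x+\rho z$ with $x=\pi(w)$, so that $z$ is normal at $x$.

### 4.2 Stability Analysis

In this subsection $F(w)=\frac12w^\top Hw$ with $H\succ0$.

**Lemma 1 (Descent of a Potential).** *Suppose that the eigenvalues of $H$ are admissible. Put $P=p(H)$, $B=\eta Hm(H)$, $g_t=(-1)^tm(H)z_t$, and*
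$$J(g)=\tfrac12g^\top A(H)^{-1}g-\|g\|.$$
*Then $B^{-1}(I-P)\succ0$, and whenever $g_t\ne0$,*
$$J(g_{t+1})\le J(g_t)-\tfrac12(g_{t+1}-g_t)^\top B^{-1}(I-P)(g_{t+1}-g_t).$$

**Theorem 1 (Eigenvalue Selection).** *Let $H\succ0$ be regular. Then $T_H$ swaps the two points of $\mathcal C$, and its Jacobian at both has norm less than one. The points whose orbits avoid $0$ and converge to $\mathcal C$ form an open set of full measure. In particular, for every $\rho>0$ and almost every $w_0$, the sequence $(-1)^tw_t$ converges to one of $\pm\rho\,a(\lambda_*)v_*$.*

The step sizes therefore determine the direction of oscillation, and the radius only sets its size.

### 4.3 Nonconvex Extension

On the regular part of a manifold of minimizers, define
$$V(x)=-\Gamma(\lambda_*(x))\,\nabla_{\mathcal M}\lambda_*(x).$$
For $w=x+\rho z$, let $e(w)=\operatorname{dist}(z,\mathcal C(x))$. Write the next iterate as $w^+=x^++\rho z^+$.

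**Lemma 2 (One-Step Progress).** *Let $K\subset\mathcal M$ be a compact set of regular points.*

*(a) Fix $0<r_1<r_2$. Uniformly over $x\in K$ and $r_1\le\|z\|\le r_2$, as $\rho\to0$,*
$$z^+=T_{H(x)}(z)+O(\rho),\qquad x^+=x+O(\rho^2).$$

*(b) There are $\delta,C>0$ and $\gamma\in(0,1)$ such that, for all sufficiently small $\rho$, the conditions $x\in K$ and $e(w)\le\delta$ imply*
$$e(w^+)\le\gamma e(w)+C\rho\le\delta,\qquad\|x^+-x-\rho^2V(x)\|\le C\rho^2\big(e(w)+\rho\big).$$

**Theorem 2 (Limiting Flow).** *Let $X:[0,\tau]\to\mathcal M$ solve $\dot X=V(X)$ with $X(0)=x^\circ$, and suppose that all its points are regular. There is an open set $\Xi\subset\mathbb R^d$ of full measure such that Algorithm 1, started at $w_0=x^\circ+\rho\xi$, satisfies*
$$\max_{0\le t\le\tau/\rho^2}\|w_t-X(\rho^2t)\|=O(\rho)\qquad(\rho\to0),$$
*uniformly for $\xi$ in compact subsets of $\Xi$.*

The step sizes stay fixed in this limit. The radius enters only through the clock $\rho^2t$, so the rate of flattening is as sensitive to $\rho$ for EISAM as it is for SAM.

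### 4.4 Limits on the Prediction Length

Let $\beta=2.2177\ldots$ be the unique solution of $\beta=2+2e^{-\beta}$.

**Theorem 3 (Prediction Length Bounds).**

*(i) A fresh schedule is top-selecting if and only if every $s_j<1/L$ and*
$$\sum_{j=1}^k\frac{s_jL}{1-s_jL}\le2+(2-\eta L)\prod_{j=1}^k(1-s_jL).\tag{3}$$
*Every such schedule has $S<\beta/L$. Over all such schedules, with $k$ and $\eta$ free, the supremum of $S$ is $\beta/L$.*

*(ii) Every stale schedule with all $s_j\le1/L$ is top-selecting. A stable stale schedule with $k=1$ is top-selecting if and only if $(s_1+\eta)L\le4$.*

*(iii) For every $k\ge1$, the stale schedule*
$$s_j=\frac1{L\sin^2\!\big(\pi j/(k+1)\big)},\qquad j=1,\dots,k,\tag{4}$$
*is top-selecting and has $S=k(k+2)/(3L)$. No stable schedule with $k$ prediction steps has $S>2(k+1)^2/L$.*

The prediction length governs progress in directions of low curvature. Theorem 3 thus also separates the two variants in optimization speed.

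**Corollary 1 (Acceleration).** *Let $F(w)=\frac12w^\top Hw$ have spectrum in $[\mu,L]$, with $\kappa=L/\mu\ge10$. The stale schedule (4) with $k+1=\lceil\sqrt{2\kappa}\,\rceil$ satisfies*
$$\|w_t\|\le2^{-t}\|w_0\|+4\rho.$$
*If $Hv=\mu v$ for a unit vector $v$, then every top-selecting fresh schedule satisfies*
$$\|w_t\|\ge(1-5/\kappa)^t|\langle w_0,v\rangle|-\rho.$$

From unit distance, the stale variant reaches distance $5\rho$ with $O(\sqrt\kappa\log(1/\rho))$ gradients as $\rho\to0$. A top-selecting fresh schedule, including SAM itself, needs $\Omega(\kappa\log(1/\rho))$ iterations in the worst case.

### 4.5 Sharpness Lower Bounds

Let $w_t^{\rm SAM}$ denote SAM run with the same $\eta$, $\rho$ and starting point as Algorithm 1.

**Theorem 4 (Comparison with SAM).** *Let the schedule be top-selecting. Let $x^\circ\in\mathcal M$ have $\lambda_1(x^\circ)\le L$, and suppose that the limiting flow $Y$ of SAM from $x^\circ$ exists on $[0,\tau]$ with $\lambda_1$ simple along it.*

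*(a) The limiting flow of the schedule is $X=Y\circ\phi$, where $\phi$ is strictly increasing and $\phi(0)=0$, for as long as $\phi\le\tau$.*

*(b) If also $k\ge1$ and every $s_j\le1/L$, then $(1-\eta L/2)^2\le\phi'<1$. For almost every $\xi$, the runs started at $x^\circ+\rho\xi$ satisfy, as $\rho\to0$,*
$$\lambda_1(w_t)\ge\lambda_1(w_t^{\rm SAM})-O(\rho)\qquad\text{uniformly in }t\le\tau/\rho^2.$$

By Theorem 3(ii), part (b) applies to the implemented EISAM for every $s\le1/L$. It holds on every loss that meets the hypotheses. The restriction $s\le1/L$ cannot be relaxed: for $1<s\lambda<2$ and small $\eta$, the speed $\Gamma(\lambda)$ exceeds $\Gamma_0(\lambda)$ (Appendix A.7).

**Theorem 5 (Unbounded Separation).** *Let the schedule be stable but not top-selecting. Then $A$ is strictly decreasing on some admissible interval $[\ell_-,\ell_+]\subset(0,L]$ with $\ell_-<\ell_+$.*

*Fix any such interval and any $\varepsilon,\bar\rho>0$. There is a $C^\infty$, $L$-smooth loss $F:\mathbb R^3\to[0,\infty)$, with all derivatives bounded, and a global minimizer $x^\circ$ with $\lambda_1(x^\circ)\le\ell_-+\varepsilon$, for which the following holds. With probability at least $1-\varepsilon$ over $\xi\sim\mathcal N(0,I)$, for every $\rho\in(0,\bar\rho]$, the runs started at $x^\circ+\rho\xi$ satisfy*
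$$\liminf_{t\to\infty}\lambda_1(w_t)\ge\ell_+-\varepsilon,\qquad\limsup_{t\to\infty}\lambda_1(w_t^{\rm SAM})\le\varepsilon.$$

Here the horizon is infinite and the radius need not be small. The loss can be shared by all training examples, so the example also constrains any general claim about mini-batch EISAM.

The selection rule has a constructive use as well.

**Corollary 2 (Selection of a Prescribed Eigenvalue).** *Let $\lambda^\circ$ be any simple nonzero eigenvalue of $H(x^\circ)$, where $x^\circ\in\mathcal M$. For all sufficiently large $k$, periodic SAM with $\eta=s_j=\beta/(k\lambda^\circ)$ makes $x^\circ$ regular and selects $\lambda^\circ$.*

By Theorem 2, periodic SAM then descends that eigenvalue near $x^\circ$. Interior selection therefore occurs with arbitrarily small step sizes.

## 5 Examples

The numbers in this section are evaluations of (2) and (3).

**The two versions of EISAM.** For $k=1$, condition (3) holds for every $\eta<2/L$ when $sL\le2/3$. It fails for every such $\eta$ when $(7-\sqrt{17})/4\le sL<1$, where the left endpoint is about $0.719$. Take $L=1$, $s=0.9$, $\eta=0.1$ and $H=\operatorname{diag}(1,0.7)$.

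| Method | $A(1)$ | $A(0.7)$ | Selected eigenvalue |
|---|---|---|---|
| SAM | 0.0526 | 0.0254 | 1 |
| Stale EISAM | 0.0917 | 0.0365 | 1 |
| Fresh EISAM | 0.0092 | 0.0135 | 0.7 |

The two versions of EISAM settle into orthogonal oscillations, at every radius.

**Periodic SAM.** If one update in five is perturbed, (3) holds exactly when $\eta L\le0.362\ldots$. Theorem 5 applies beyond this value, well inside the stable range of gradient descent.

**A long stale step.** The schedule $\eta=1/L$, $s=4/L$ is stable, because $-9/16\le p<1$ on $(0,L]$. Its score decreases on $[0.8L,L]$. Theorem 5 therefore applies to the implemented EISAM too, once the prediction step is this long.

## 6 Conclusion

For full-batch updates near a manifold of minimizers and small radius, one score determines which Hessian eigenvalue EISAM reduces, as long as that score is untied. At the step sizes analyzed in [1], the implemented method follows the curve of SAM and lags behind it. Its stale direction has an advantage beyond saving a gradient. It preserves top-eigenvalue selection through a prediction of length $\Theta(k^2/L)$, whereas a fresh direction loses this property before length $\beta/L$.

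The analysis does not cover gradient noise, other base optimizers, or the dynamics after two scores tie. It therefore does not contradict the experiments in [1]. An explanation of their gains through lower training sharpness would have to use effects outside the regime of Theorem 4.

## Appendix A: Additional Material for Section 4

### A.1 Proof of Lemma 1 (Descent of a Potential)

All matrices below are functions of $H$, so they commute. Admissibility gives $B\succ0$ and $-I\prec P\prec I$. By (2), $A(H)^{-1}=B^{-1}(I+P)$.

Multiplying the recursion $z_{t+1}=T_H(z_t)$ by $(-1)^{t+1}m(H)$ gives
$$g_{t+1}=G(g_t),\qquad G(g)=\Big(\frac{B}{\|g\|}-P\Big)g.\tag{5}$$
Since $\nabla J(g)=A(H)^{-1}g-g/\|g\|$, the increment $\Delta=g_{t+1}-g_t$ equals $-B\nabla J(g_t)$. Expand the quadratic part of $J$ exactly and use the concavity of $-\|\cdot\|$:
$$J(g_{t+1})-J(g_t)\le-\Delta^\top B^{-1}\Delta+\tfrac12\Delta^\top B^{-1}(I+P)\Delta=-\tfrac12\Delta^\top B^{-1}(I-P)\Delta.\qquad\blacksquare$$

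### A.2 Proof of Theorem 1 (Eigenvalue Selection)

Work in an orthonormal eigenbasis of $H$. Write $p_i$ and $A_i$ for the values at the $i$th eigenvalue, and let $*$ index the selected one. The diagonal entries of $B$ are $b_i=(1+p_i)A_i>0$.

*The cycle.* With $a_*=a(\lambda_*)$, we have $T_H(a_*v_*)=(p_*a_*-\eta\lambda_*)v_*=-a_*v_*$, and $T_H$ is odd. At either point of $\mathcal C$,
$$DT_H=P-A_*^{-1}\eta H(I-v_*v_*^\top)m(H).$$
This matrix is diagonal. Its selected entry is $p_*$, and its other entries are $p_i-(1+p_i)A_i/A_*\in(-1,p_i)$. Its norm is thus less than one. Since $T_H$ is continuous away from $0$, the set of points in the statement is open.

*An exceptional null set.* We claim that for almost every $g_0$, the coordinate $g_{t,*}$ is nonzero for all $t$. If $P=0$, this follows from (5) whenever $g_{0,*}\ne0$.

Otherwise choose $i$ with $p_i\ne0$, and let $v_i$ be the corresponding basis vector. At $g=\pm rv_i$, the Jacobian of $G$ is diagonal, with entries $-p_i$ and $b_j/r-p_j$ for $j\ne i$. It is invertible for small $r>0$. Hence the analytic function $\det DG$ does not vanish identically on any component of $\mathbb R^d\setminus\{0\}$, and its zero set is null.

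Off that set, $G$ is a local diffeomorphism. A countable cover then shows that preimages of null sets under $G$ are null. Applying this repeatedly to the hyperplane $\{g_*=0\}$ proves the claim.

*Convergence.* Take such a $g_0$. The function $J$ is coercive, so Lemma 1 shows that $g_t$ is bounded and $g_{t+1}-g_t\to0$. Thus $\nabla J(g_t)\to0$. With $u_t=g_t/\|g_t\|$, this says that
$$\big(\|g_t\|/A_i-1\big)u_{t,i}\to0\qquad\text{for every }i.\tag{6}$$
Some coordinate of $u_t$ has magnitude at least $d^{-1/2}$, so $\|g_t\|$ approaches the finite set $\{A_i\}$. Its increments tend to zero, so it converges to a single value $A_j$.

By (5), the ratio $g_{t+1,*}/g_{t,*}$ tends to $(1+p_*)A_*/A_j-p_*$. If $A_j<A_*$, this limit exceeds one, which contradicts boundedness. Hence $\|g_t\|\to A_*$, and (6) gives $u_{t,i}\to0$ for $i\ne*$.

The vanishing increments force $g_t$ to converge to one of $\pm A_*v_*$. Multiplying by $m(H)^{-1}$ finishes the proof. $\blacksquare$

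### A.3 Proof of Lemma 2 (One-Step Progress)

Write $H=H(x)$ and $Q(\zeta)=\nabla^3F(x)[\zeta,\zeta]\in\mathbb R^d$. Uniformly for $x\in K$ and bounded $\zeta$,
$$\nabla F(x+\rho\zeta)=\rho H\zeta+\tfrac12\rho^2Q(\zeta)+O(\rho^3).\tag{7}$$

*(a)* Put
$$z^j=q_j(H)z,\qquad u=\frac{m(H)z}{\|m(H)z\|},\qquad z'=z^k+u.$$
The denominator is bounded away from zero, because $z$ is normal, $\|z\|\ge r_1$, and $K$ is compact and regular.

Induction with (7) gives $y^j=x+\rho z^j+O(\rho^2)$. In either variant, the gradient in step 2 of Algorithm 1 is $\rho\,m(H)z+O(\rho^2)$, so its direction is $u+O(\rho)$. Consequently,
$$w'=x+\rho z'+O(\rho^2),\qquad w^+=x+\rho T_H(z)+O(\rho^2).\tag{8}$$

Now apply $\Pi_x$ to the exact identity
$$w^+-x=\rho z-\sum_js_j\nabla F(y^{j-1})-\eta\nabla F(w').$$
Since $\Pi_xz=0$ and $\Pi_xH=0$, equation (7) gives $\Pi_x(w^+-x)=\rho^2U_x(z)+O(\rho^3)$, where
$$U_x(z)=-\tfrac12\Pi_x\Big[\sum_js_jQ(z^{j-1})+\eta Q(z')\Big].$$

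Let $n=(I-\Pi_x)(w^+-x)$, which is $O(\rho)$. Then $\pi(x+n)=x$ and $D\pi(x+n)=\Pi_x+O(\rho)$. Expanding $\pi$ at $x+n$ yields
$$x^+=x+\rho^2U_x(z)+O(\rho^3).\tag{9}$$
Equations (8) and (9) prove (a).

*(b)* Apply Theorem 1 to the restriction of $H(x)$ to the normal space. By compactness, there are $\delta>0$ and $\gamma\in(0,1)$ with the following properties for every $x\in K$. The $\delta$-neighborhood of $\mathcal C(x)$ in the normal space lies in a fixed annulus about $0$, and the restricted Jacobian of $T_{H(x)}$ has norm at most $\gamma$ there. Hence
$$\operatorname{dist}\big(T_{H(x)}(z),\mathcal C(x)\big)\le\gamma e(w).$$
The set $\mathcal C(x^+)$ is within $O(\rho^2)$ of $\mathcal C(x)$. Part (a) now gives $e(w^+)\le\gamma e(w)+C\rho$, which is at most $\delta$ for small $\rho$.

At $z=\pm av_*$, we have $z^j=\pm q_jav_*$ and $z'=\pm(1+qa)v_*$, with all functions evaluated at $\lambda_*$. The derivative of the simple eigenvalue $\lambda_*$ in a tangent direction $h$ is $\nabla^3F(x)[v_*,v_*,h]$, so $\Pi_xQ(v_*)=\nabla_{\mathcal M}\lambda_*$. By (2), $U_x=V(x)$ on $\mathcal C(x)$. Since $U_x$ is uniformly Lipschitz near $\mathcal C(x)$, equation (9) gives the second estimate. $\blacksquare$

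### A.4 Proof of Theorem 2 (Limiting Flow)

Let $K$ be a compact neighborhood of $X([0,\tau])$ in the regular part of $\mathcal M$. Take $\delta,\gamma,C$ from Lemma 2(b).

Let $\Xi$ consist of those $\xi$ whose normal component $\xi^\perp$ at $x^\circ$ lies in the open set of Theorem 1, applied to $H(x^\circ)$ on the normal space. Then $\Xi$ is open and has full measure.

Fix a compact subset of $\Xi$. An attracting cycle attracts compact subsets of its basin uniformly. So there is $t_0$ such that $T_{H(x^\circ)}^{t_0}(\xi^\perp)$ is within $\delta/2$ of $\mathcal C(x^\circ)$ for all these $\xi$. Up to time $t_0$, the orbits stay in a fixed annulus about $0$.

Write $w_t=x_t+\rho z_t$. Initially $x_0=x^\circ+O(\rho)$ and $z_0=\xi^\perp+O(\rho)$. Applying Lemma 2(a) $t_0$ times, and using the smoothness of $(x,z)\mapsto T_{H(x)}(z)$, gives
$$x_t=x^\circ+O(\rho),\qquad z_t=T^t_{H(x^\circ)}(\xi^\perp)+O(\rho)\qquad(t\le t_0).$$
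Thus $e(w_{t_0})\le\delta$ for small $\rho$. From then on, until $x_t$ leaves $K$, Lemma 2(b) gives
$$e(w_t)\le\gamma^{t-t_0}\delta+\frac{C\rho}{1-\gamma}.\tag{10}$$

The field $V$ is Lipschitz on $K$. Hence $d_t=\|x_t-X(\rho^2t)\|$ satisfies
$$d_{t+1}\le(1+C'\rho^2)d_t+C'\rho^2\big(e(w_t)+\rho\big)$$
for a constant $C'$. By (10), the additive terms sum to $O(\rho)$ over $t\le\tau/\rho^2$. Gronwall's inequality gives $d_t=O(\rho)$, up to and including any exit time from $K$. For small $\rho$, this rules out an exit. Finally, $\|w_t-x_t\|=O(\rho)$. $\blacksquare$

### A.5 Proof of Theorem 3 (Prediction Length Bounds)

For $\lambda\in(0,L]$, write $\nu=\eta\lambda\in(0,2)$ and $\sigma_j=s_j\lambda$.

*(i)* If some $s_j\ge1/L$, then $m(1/s_j)=0$, so the schedule is not top-selecting. Otherwise $0<q\le1$, all of $(0,L]$ is admissible, and
$$A=\frac{\eta\lambda^2}{1/q+1-\nu}.$$
Since $-\lambda q'/q=\sum_j\sigma_j/(1-\sigma_j)$, the derivative $A'$ has the sign of
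$$2+(2-\nu)q-\sum_j\frac{\sigma_j}{1-\sigma_j}.$$
This expression is strictly decreasing in $\lambda$. So $A$ is strictly increasing on $(0,L]$ exactly when the expression is nonnegative at $L$, which is (3).

The bound $S<\beta/L$ is trivial for $k=0$. For $k\ge1$, condition (3) and $q(L)\le e^{-SL}$ give $SL<2+2e^{-SL}$, so $SL<\beta$.

Conversely, fix $0<b<\beta$ and take $\eta=s_j=b/(kL)$. As $k\to\infty$, the two sides of (3) tend to $b$ and $2+2e^{-b}>b$. So (3) holds for large $k$, with $S=b/L$.

*A criterion for stale schedules.* Here $A=\eta\lambda^2/(1+p)$. For a stable schedule, $A'$ has the sign of
$$2(1+p)-\lambda p'=2+(3-2\nu)q-(1-\nu)(\lambda q)'.\tag{11}$$
Suppose that
$$0\le q\le1\quad\text{and}\quad|(\lambda q)'|\le1\qquad\text{on }[0,L].\tag{12}$$
Then $|p|\le|1-\nu|<1$. Also $(3-2\nu)q>-1$ and $|(1-\nu)(\lambda q)'|<1$, so (11) is positive. Thus (12) implies that the schedule is top-selecting.

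*(ii)* Let all $\sigma_j\in[0,1]$, and consider independent events with these probabilities. Then $q$ is the probability that none occurs, and
$$-\lambda q'=\sum_j\sigma_j\prod_{i\ne j}(1-\sigma_i)$$
is the probability that exactly one occurs. Both lie in $[0,1]$, and $(\lambda q)'=q+\lambda q'$, so (12) holds.

For $k=1$, expression (11) equals $4-(s_1+\eta)\lambda$. This gives the second claim.

*(iii)* Put $n=k+1$ and $\lambda=L\sin^2\theta$. Use the identities
$$\sin^2b-\sin^2\theta=\sin(b+\theta)\sin(b-\theta),\qquad\prod_{j=1}^{n-1}\sin\Big(\frac{\pi j}n+\theta\Big)=\frac{\sin n\theta}{2^{n-1}\sin\theta}.$$
For the schedule (4), they give
$$q=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2,\qquad\lambda q=\frac{L\sin^2n\theta}{n^2},\qquad(\lambda q)'=\frac{\sin2n\theta}{n\sin2\theta},\tag{13}$$
with endpoint values defined by continuity. The inequality $|\sin nb|\le n|\sin b|$ yields (12). The expansion $q=1-(n^2-1)\theta^2/3+O(\theta^4)$ gives $S=-q'(0)=(n^2-1)/(3L)$.

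Markov's inequality [13] states that a polynomial of degree $n$, bounded by one in absolute value on $[0,L]$, has derivative at most $2n^2/L$ in absolute value there. For a stable schedule it applies to $p$, and gives $S+\eta=-p'(0)\le2(k+1)^2/L$. $\blacksquare$

### A.6 Proof of Corollary 1 (Acceleration)

For the schedule (4), equation (13) gives $|p|\le q\le\kappa/(k+1)^2\le1/2$ on $[\mu,L]$. By (1) and $\eta L<2$, we have $\|w_{t+1}\|\le\frac12\|w_t\|+2\rho$. Iterating proves the first bound.

For a top-selecting fresh schedule, put $h=(S+\eta)\mu$. Theorem 3(i) gives $h<5/\kappa\le1/2$. The inequality $\prod_i(1-c_i)\ge1-\sum_ic_i$ for $c_i\in[0,1]$ then gives $p(\mu)\ge1-h$.

Let $r_t=|\langle w_t,v\rangle|$. By (1), $r_{t+1}\ge(1-h)r_t-\eta\mu\rho$. Since $\eta\mu\le h$, it follows that $r_{t+1}+\rho\ge(1-h)(r_t+\rho)$. Iterating proves the second bound. $\blacksquare$

### A.7 Proof of Theorem 4 (Comparison with SAM)

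*(a)* The flow $Y$ solves $\dot Y=-\Gamma_0(\lambda_1)\nabla_{\mathcal M}\lambda_1$. So $\lambda_1(Y)$ is nonincreasing and at most $L$. Every point of $Y$ is therefore regular for the given schedule, with $\lambda_*=\lambda_1$. Define $\phi$ by
$$\phi'=\frac{\Gamma}{\Gamma_0}\big(\lambda_1(Y(\phi))\big),\qquad\phi(0)=0.$$
The right side is positive, and $Y\circ\phi$ solves $\dot X=V(X)$.

*(b)* Use the notation of A.5. Since $0<\sigma_j\le1$, we have $0\le q<1$ and
$$\sigma_jq_{j-1}^2\le\sigma_j(2-\sigma_j)q_{j-1}^2=q_{j-1}^2-q_j^2.$$
Summing gives $\sum_js_jq_{j-1}^2\le(1-q^2)/\lambda$.

Put $D=1+p=1+q-\nu q$, so that $a=\nu/D$ and $1+qa=(1+q)/D$. Put also $r=(1-q)/(1+q)>0$, so that $2D/(1+q)=2-\nu+\nu r$. Then
$$\Gamma\le\frac\eta2\cdot\frac{\nu(1-q^2)+(1+q)^2}{D^2}=\Gamma_0\cdot\frac{1+\nu r}{\big(1+\frac{\nu r}{2-\nu}\big)^2}<\Gamma_0.$$
The last step holds because the denominator exceeds $(1+\nu r/2)^2>1+\nu r$. In the other direction, $qa\ge0$ gives $\Gamma\ge\eta/2=(1-\nu/2)^2\Gamma_0$.

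These are the stated bounds on $\phi'$. They give $\phi(b)\le b$, so $X$ is defined on all of $[0,\tau]$ and $\lambda_1(X(b))\ge\lambda_1(Y(b))$ there. Apply Theorem 2 to both methods. The claim follows because $\lambda_1$ is locally Lipschitz. $\blacksquare$

For the remark after the theorem, take $k=1$ and $\sigma=s\lambda$. Then $2D=(2-\sigma)(2-\nu)+\sigma\nu$ and $2\Gamma=\eta\big(\sigma\nu+(2-\sigma)^2\big)/D^2$. Hence
$$\frac\Gamma{\Gamma_0}=1-\frac{\sigma\nu\,(4-4\sigma+3\sigma\nu-\nu^2)}{4D^2},$$
which exceeds one when $1<\sigma<2$ and $\nu$ is small.

### A.8 Proof of Theorem 5 (Unbounded Separation)

*The interval.* Suppose first that all of $(0,L]$ is admissible. Then $A$ is a nonconstant rational function that is not strictly increasing, so $A'<0$ on some interval.

Otherwise the schedule is fresh and $s_{\max}=\max_js_j\ge1/L$. In that case $(0,1/s_{\max})$ is admissible. On it, $A$ is positive and tends to zero at the right endpoint, so again $A'<0$ on some interval.

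*The loss.* We may assume $2\varepsilon<\ell_+-\ell_-$. Choose smooth functions $\alpha_1,\alpha_2$ on $\mathbb R$, with compactly supported derivatives and $0<\alpha_2<\alpha_1<\ell_+$, such that:

- $\alpha_1\le\varepsilon/2$ on $[-4,-1]$, $\ \alpha_1(0)=\ell_-+\varepsilon$, and $\alpha_1\ge\ell_+-\varepsilon/2$ on $[1,4]$;
- $\alpha_1'>0$ on $[-2,2]$ and $\alpha_1'(-3)<0$;
- $\ell_-<\alpha_2<\ell_-+\varepsilon$ on $[0,4]$, $\ \alpha_2'<0$ on $[0,2]$, and $\alpha_2'(3)>0$.

These conditions are compatible. Choose $\alpha_1$ first. It is at least $\ell_-+\varepsilon$ on $[0,4]$, so $\alpha_2$ can be chosen there and then extended below $\alpha_1$. Define
$$F(\omega_0,\omega_1,\omega_2)=\alpha_1(\omega_0/R)(1-\cos\omega_1)+\alpha_2(\omega_0/R)(1-\cos\omega_2).$$

This function is nonnegative and has bounded derivatives of every order. Uniformly on $\mathbb R^3$, its Hessian is
$$\operatorname{diag}(0,\alpha_1\cos\omega_1,\alpha_2\cos\omega_2)+O(1/R).$$
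Since $\sup\alpha_1<L$, we can fix $R$ so large that $F$ is $L$-smooth.

The $\omega_0$-axis is a manifold of global minimizers, with Hessian $\operatorname{diag}(0,\alpha_1,\alpha_2)$. Parametrize it by $\theta=\omega_0/R$, and let $x^\circ=0$.

*The run of Algorithm 1.* Choose $c>0$ so small that $\alpha_2>\ell_-$ and $\alpha_2'<0$ on $[-c,0]$. On $K=\{-c\le\theta\le4\}$, both nonzero eigenvalues lie in $[\ell_-,\ell_+]$, where $A$ decreases. So $K$ is regular, and the selected eigenvalue is $\alpha_2$.

Let $\xi$ range over a compact subset of the set $\Xi$ from A.4. Estimate (10) holds for as long as $x_t\in K$, with no limit on $t$. After $O(\log(1/\rho))$ iterations, we have $\theta_t=O(\rho)$ and $e(w_t)=O(\rho)$. From then on, while $x_t\in K$, Lemma 2(b) gives
$$\theta_{t+1}-\theta_t=\rho^2\Big[-R^{-2}\,\Gamma\big(\alpha_2(\theta_t)\big)\,\alpha_2'(\theta_t)+O(\rho)\Big].$$

For small $\rho$, the bracket is bounded below by a positive constant on $[-c,2]$, and it is negative on a fixed neighborhood of $3$. All steps have size $O(\rho^2)$. Hence $\theta_t$ increases until it passes $2$, and it then remains in $[1,4]$ forever. Since $\|w_t-x_t\|=O(\rho)$, we obtain $\lambda_1(w_t)\ge\ell_+-\varepsilon$ for all large $t$.

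*The run of SAM.* For SAM, every point of the axis is regular and the selected eigenvalue is $\alpha_1$. Repeat the argument on $\{-4\le\theta\le1\}$. The drift is now negative on $[-2,1]$ and positive near $-3$. So $\theta_t$ eventually remains in $[-4,-1]$, and $\lambda_1(w_t^{\rm SAM})\le\varepsilon$ for all large $t$.

*Probability and radius.* The sets $\Xi$ of the two methods intersect in an open set of full measure. Choose a compact subset of it with Gaussian measure at least $1-\varepsilon$. On this subset, both conclusions hold for all $\rho\le\rho_0$, for some $\rho_0>0$.

Finally, replace $F$ by $b^2F(\cdot/b)$ with $b=\bar\rho/\rho_0$. A run with radius $\rho$ on the new loss is $b$ times a run with radius $\rho/b$ on the old one. The Hessians at corresponding points agree, so the conclusions hold for every $\rho\le\bar\rho$. $\blacksquare$

### A.9 Proof of Corollary 2 (Selection of a Prescribed Eigenvalue)

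As $k\to\infty$, we have $\eta\to0$, and every nonzero eigenvalue $\lambda$ of $H(x^\circ)$ becomes admissible. Moreover,
$$\frac{A(\lambda)}\eta\to\frac{\lambda^2}{e^{\beta\lambda/\lambda^\circ}+1}.$$
For $b>0$, the derivative of $b^2/(e^b+1)$ has the sign of $2+2e^{-b}-b$, so its unique maximizer is $b=\beta$. The limit above is therefore uniquely maximized at $\lambda=\lambda^\circ$. There are finitely many eigenvalues, so $\lambda^\circ$ has the strictly largest score for all large $k$. $\blacksquare$
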